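# Statistically robust bandits: A speed-up theorem and its exact limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that is consistent without knowing support or moment bounds has super-logarithmic regret, although its overhead over $\log n$ can grow arbitrarily slowly. We ask whether *every* such algorithm is beaten by another one on all instances at once. The answer depends on the smoothness of the rewards, with a sharp threshold. Suppose that the reward densities have $L^1$ modulus of continuity $O(\omega)$, allowing also for lattice components. If $\omega(h)\log\log(1/h)\to0$, then any consistent algorithm can be turned into a consistent algorithm whose overhead, on every such instance, is eventually below any prescribed increasing unbounded function of the original overhead. If the condition fails, then one explicit consistent algorithm cannot be improved on all such instances, even by a constant factor. We also show that tuning an exploration schedule cannot produce the speed-up, even for Bernoulli arms.

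## 1 Introduction

In a stochastic multi-armed bandit (MAB) problem, a learner repeatedly samples one of $k$ unknown reward distributions and is charged for each sample from an arm of suboptimal mean. When a support or moment bound is known, the best order of this charge, the *regret*, is $\log n$ after $n$ rounds. In the classical models even the best constant is known, and one algorithm attains it on all instances (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). The search for asymptotically better algorithms therefore has an end point.

Ashutosh et al. (2021) studied what happens when no such bound is known. They call an algorithm *statistically robust* if it is consistent over a whole class, such as all bounded or all subGaussian distributions. They proved that the *overhead* $R_n/\log n$ of a robust algorithm diverges on every instance with a suboptimal arm. They also gave algorithms, R-UCB and R-UCB-G, with overhead $O(f(n))$ for any slow growing scaling function $f$.

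Each of these guarantees can be improved by choosing a slower $f$. Does the same hold for robust algorithms in general? Given any robust algorithm, is there another whose regret is of smaller order on all instances?

The two known results do not settle this. The lower bound lets the rate of divergence depend on the instance. The challenger has to undercut uncountably many such rates at once, while taking fewer samples of the suboptimal arms than the algorithm it challenges.

**Our contributions:** We answer the question with two negative results and a matching positive one.

First, scaling functions are not enough. There is a robust algorithm that, for every $f$, has overhead $o(f(n))$ along a sequence of horizons on some Bernoulli instance (Theorem 1).

Second, the unrestricted answer is no. There is a robust algorithm $\pi^\star$ such that every robust competitor $\pi$ has $\limsup_n R_n(\pi)/R_n(\pi^\star)\ge1$ on some instance with densities on $[-1,1]$ (Theorem 2).

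Third, a very small amount of smoothness makes the answer yes. Any robust algorithm, treated as a black box, can be converted into one whose overhead is at most the logarithm of the original overhead, or any other increasing unbounded function of it (Theorem 3). One conversion works simultaneously for Bernoulli, Poisson, Gaussian, beta and Pareto rewards, among others. The last two results meet exactly at the modulus of continuity $1/\log\log(1/h)$ (Corollary 1).

**Related literature:** The obstruction to logarithmic regret for rewards of unknown range was also found by Hadiji and Stoltz (2023). Later algorithms with slightly super-logarithmic regret include those of Baudry et al. (2021) and Do and Nguyen (2026). Both take a diverging sequence as input. Genalti and Metelli (2026) study the trade-off with worst-case regret when moments are unknown. Ramdas (2026) characterizes the models in which one policy attains the Burnetas–Katehakis bound everywhere, and uses Baire category to exhibit a model in which none does. That characterization assumes positive information numbers, whereas here they all vanish.

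The closest question we know of is that of Salomon et al. (2011), who show that there is no optimal policy under weakened notions of consistency. The absence of a best policy allows different competitors to win on different instances. We require a single competitor to win on all of them. The name and form of Theorem 3 follow the speed-up theorem of Blum (1967) in computational complexity. We know of no earlier result of this form for bandits.

Section 2 sets up the model and a template shared by our algorithms. Section 3 contains the negative results and Section 4 the speed-up theorem. Complete proofs are in the appendices.

## 2 Model and Preliminaries

### 2.1 Preliminaries

We use the four classes $\mathcal B\subset\mathcal{SG}\subset\mathcal{SE}\subset\mathcal G$ of Ashutosh et al. (2021). They consist of the bounded laws, the subGaussian laws, the subexponential laws, and the laws with a finite absolute moment of some order above one. Throughout, $\mathcal M$ is one of them. For $c\in\mathbb N$, define $\varphi_c$ as follows.

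- For $\mathcal B$, $\varphi_c(x)=1$ if $|x|\le c$, and $\varphi_c(x)=\infty$ otherwise.
- For $\mathcal{SG}$, $\varphi_c(x)=e^{x^2/c}$.
- For $\mathcal{SE}$, $\varphi_c(x)=e^{|x|/c}$.
- For $\mathcal G$, $\varphi_c(x)=(1+|x|)^{1+1/c}$.

By the usual moment characterizations, $\mathcal M$ is the increasing union of the sets $\mathcal M_c=\{P:\int\varphi_c\,dP\le c\}$.

A function $f:\mathbb N\to(0,\infty)$ is *slow growing* if it is nondecreasing, unbounded, and $o(n^a)$ for all $a>0$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm on densities.

**Definition 1.** A law $P$ is *$\omega$-regular with constant $c\in\mathbb N$* if it is the sum of a measure carried by the lattice $\frac1{c!}\mathbb Z$ and a measure with a density $g$ satisfying
$$\int|g(x+h)-g(x)|\,dx\le c\,\omega(h)\qquad(0<h\le1).$$
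Either part may vanish. The set of such laws in $\mathcal M_c$ is denoted by $\mathcal K_c$. A law is *$\omega$-regular* if it is so with some constant.

The sets $\mathcal K_c$ increase to the set of all $\omega$-regular laws in $\mathcal M$. Our results turn on the condition
$$\lim_{h\downarrow0}\ \omega(h)\log\log(1/h)=0.\tag{$*$}$$
For example, $\omega(h)=1/\log(e^2/h)$ satisfies $(*)$. For this one modulus, every density of bounded variation is regular, as is every density that is Hölder continuous in $L^1$ with any exponent.

### 2.2 Problem formulation

An instance is $\nu=(\nu_1,\dots,\nu_k)\in\mathcal M^k$, with $k\ge2$. The $u$-th pull of arm $i$ returns $X_{i,u}\sim\nu_i$, and all entries of this table are independent. An algorithm is a measurable rule that chooses arms from past observations and an independent random seed. It does not know the horizon.

Let $\mu_i$ be the mean of $\nu_i$ and let $\Delta_i=\max_j\mu_j-\mu_i$. Write $I^*$ for the set of optimal arms and $\Delta_{\min}$ for the smallest positive gap, with $\Delta_{\min}=\infty$ if there is none. An instance is *nontrivial* if $I^*\ne[k]$. If $T_i(n)$ counts the pulls of arm $i$ in $n$ rounds, the regret is
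$$R_n(\pi,\nu)=\sum_i\Delta_i\,\mathbb E[T_i(n)].$$
The algorithm $\pi$ is *consistent* over $\mathcal M^k$ if $R_n(\pi,\nu)=o(n^a)$ for all $a>0$ and $\nu\in\mathcal M^k$.

### 2.3 An algorithm template

Our algorithms explore and then commit, in epochs of doubly exponential length. Such epochs were used by Kleinberg and Slivkins (2010), and truncated estimates for heavy-tailed arms by Bubeck et al. (2013). The new ingredient will be the choice of the exploration level from the data.

Put
$$\ell_s=2^s,\qquad n_s=2^{\ell_s},\qquad N_s=n_{s-3}=n_s^{1/8}.$$
Fix $s_0\ge5$ such that $8ks^4\ell_s\le n_s$ and $\lfloor n_s/(2k)\rfloor\ge n_s^{3/4}$ for all $s\ge s_0$. A *sweep* pulls every arm once.

> **Algorithm 1: Template**
>
> For $s=s_0,s_0+1,\dots$, play an epoch of $n_s$ rounds.
>
> 1. Perform sweeps until a given rule stops and announces a level $J_s\in\{2,\dots,s\}$. The number $U_s$ of sweeps must satisfy $4J_s^4\ell_s\le U_s\le4s^4\ell_s$.
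> 2. Clip the first $4J_s^4\ell_s$ rewards of arm $i$ in this epoch to $[-J_s,J_s]$, and let $\hat\mu_i$ be their average. Set $I_s=\{i:\hat\mu_i\ge\max_j\hat\mu_j-1/\log J_s\}$.
> 3. Pull the arms of $I_s$ cyclically for the rest of the epoch.

We always take $J_{s_0}=2$. Unless stated otherwise, $U_s=4J_s^4\ell_s$.

Epoch $s$ ends at a time $t_s\in[n_s,2n_s]$. If round $n$ lies in epoch $s>s_0$, then $\ell_s/3\le\log n\le\ell_s$. When that epoch begins, every arm of $I_{s-1}$ has been pulled at least $N_s^3$ times.

## 3 Impossibility of improving every statistically robust algorithm

One might try to beat a robust algorithm by finding a slow growing function below its overhead on all instances, and then running R-UCB with a still slower function. Such a lower bound need not exist.

**Theorem 1.** *There is an algorithm $\pi^\circ$, consistent over $\mathcal G^k$, with the following property. For every slow growing $f$, there is a dense set of $p\in(1/2,1)$ for which the instance $\nu=(\mathrm{Ber}(p),\dots,\mathrm{Ber}(p),\mathrm{Ber}(1/2))$ satisfies*
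$$\liminf_{n\to\infty}\frac{R_n(\pi^\circ,\nu)}{f(n)\log n}=0.$$

The proof is in Appendix B. The algorithm explores little when the mean of an optimal arm is close to a simple rational number but visibly different from it. Each rational has this effect in only finitely many epochs, which preserves consistency.

In particular, no tuning of R-UCB or R-UCB-G has regret $O(R_n(\pi^\circ,\nu))$ on all Bernoulli instances. To see this, consider the last pull of the arm played most often by time $n$. It occurs at a time $t\ge n/k$, and for large $n$ that arm's index is at most 2. Every confidence width is then at most 2, so every arm has been pulled at least $\frac14f(\lceil n/k\rceil)\log(n/k)$ times. Now apply Theorem 1 to $n\mapsto f(\lceil n/k\rceil)$.

The next result rules out all challengers, including those that adapt their exploration to the data.

**Theorem 2.** *For every slow growing $f$, there is an algorithm $\pi^\star$ with the following properties.*

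1. *$R_n(\pi^\star,\nu)=o(f(n)\log n)$ for every $\nu\in\mathcal G^k$.*
2. *Let $\omega$ be any modulus violating $(*)$, and let $\pi$ be any algorithm consistent over $\mathcal B^k$. Then there is a nontrivial instance $\nu$, whose arms have $\omega$-regular densities supported in $[-1,1]$, such that*
$$\limsup_{n\to\infty}\frac{R_n(\pi,\nu)}{R_n(\pi^\star,\nu)}\ge1.$$

The constant 1 is best possible, as the choice $\pi=\pi^\star$ shows.

The proof is in Appendix C, and the idea is the following. The density of the optimal arm carries a faint pattern of about $n^3$ signs. The pattern cannot be discovered from $n$ samples, but a proposed pattern is easy to verify. With probability somewhat below $1/\log n$, the suboptimal arm returns a reward whose binary digits spell out the pattern. The algorithm $\pi^\star$ reduces its exploration as soon as it sees such a *key*.

Until the key arrives, the instance looks like a fixed instance without that pattern, on which any consistent algorithm must keep exploring. So no competitor can stop before $\pi^\star$ does. To remain consistent, $\pi^\star$ counts the patterns at coarser scales and reduces its exploration less as this count grows.

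## 4 A speed-up for statistically robust algorithms

We now construct a challenger for smooth instances. It simulates the algorithm to be beaten, certifies that this algorithm explores a certain amount, and explores much less itself.

The challenger has polynomially many samples of the arms it has been exploiting, and can feed these to the simulation. It has too few samples of the other arms. It therefore requires its certificate to hold for *every* law in $\mathcal K_j$ that those arms might have.

### 4.1 Simulating an algorithm

Fix an algorithm $\pi$, a nonempty proper subset $I\subset[k]$, and positive integers $N,m$. Consider reward arrays $x=(x_{i,u})_{i\in I,\,u\le N}$ and $z=(z_{i,u})_{i\notin I,\,u\le m}$. Run $\pi$ on these arrays for $N$ rounds, aborting at the $m$-th pull outside $I$. Let $\Lambda(x,z)$ be the probability, over the seed, that the run is not aborted.

For laws $P=(P_i)_{i\notin I}$, write $P^{(m)}=\bigotimes_{i\notin I}P_i^{\otimes m}$, and define $\nu_I^{(N)}$ similarly. Then
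$$S_{N,m}(P)=\iint\Lambda(x,z)\,\nu_I^{(N)}(dx)\,P^{(m)}(dz)\tag{1}$$
is the probability that $\sum_{i\notin I}T_i(N)<m$ when $\pi$ faces the instance $(\nu_I,P)$.

Split the first $N^3$ rewards of each arm in $I$ into consecutive blocks of length $N$. This gives independent arrays $x^1,\dots,x^{N^2}$, and hence the estimate
$$\hat S_{N,m}(P)=\frac1{N^2}\sum_{v=1}^{N^2}\int\Lambda(x^v,z)\,P^{(m)}(dz).\tag{2}$$
It uses no observations of the arms outside $I$. We add the superscript $\pi$ when several algorithms are involved.

### 4.2 The algorithm and its guarantee

> **Algorithm 2: SPEED-UP**
>
> **Input:** algorithms $\pi_1,\pi_2,\dots$; the class $\mathcal M$; a modulus $\omega$; a nondecreasing function $\Phi$ tending to infinity.
>
> Choose positive integers $A_1,A_2,\dots$ with $A_{j+1}\ge2A_j$ and $\Phi(A_j)\ge j^5$. Run Algorithm 1, choosing $J_s$ at the start of epoch $s>s_0$ as follows.
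>
> 1. Set $I=I_{s-1}$. If $I=[k]$, take $J_s=s$.
> 2. Otherwise, call $j\in\{2,\dots,s\}$ *certified* if
> $$\max_{a\le j}\ \sup_{P\in\mathcal K_j^{[k]\setminus I}}\hat S^{\pi_a}_{N_s,\,A_j\ell_s}(P)\le\tfrac14.$$
> Take $J_s$ to be the largest certified level, or 2 if there is none.

**Theorem 3.** *Suppose that $\omega$ satisfies $(*)$ and that $\pi_1,\pi_2,\dots$ are consistent over $\mathcal M^k$. Let $\Phi:(0,\infty)\to\mathbb R$ be nondecreasing and tend to infinity. Then SPEED-UP, denoted by $\pi'$, is consistent over $\mathcal M^k$. Moreover, for every $a$ and every nontrivial $\nu\in\mathcal M^k$ whose suboptimal arms are $\omega$-regular,*
$$\frac{R_n(\pi',\nu)}{\log n}\le\Phi\!\left(\frac{R_n(\pi_a,\nu)}{\log n}\right)\qquad\text{for all sufficiently large }n.$$

The proof is in Appendix D. We note four features of the result.

- The comparison is with the actual regret of $\pi_a$ at every large horizon. It includes the horizons at which an algorithm such as $\pi^\circ$ does unusually well.
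- One challenger beats a whole countable family, with no assumption on how its members work.
- Consistency holds on all of $\mathcal M^k$. Regularity is needed only for the improvement, and only of the suboptimal arms. The regularity constants and tail parameters are unknown, and optimal arms may be tied.
- The double logarithm has a direct explanation. The simulation can be made accurate uniformly over rewards resolved to $N$ binary digits. It uses $O(\log N)$ rewards of the suboptimal arms, so the remaining digits contribute an error of order $\omega(2^{-N})\log N$. Theorem 2 hides its keys in digits of this depth.

**Corollary 1.** *For each $\mathcal M\in\{\mathcal B,\mathcal{SG},\mathcal{SE},\mathcal G\}$, each $k\ge2$ and each modulus $\omega$, the following are equivalent.*

1. *$\omega(h)\log\log(1/h)\to0$ as $h\downarrow0$.*
2. *For every $\pi$ consistent over $\mathcal M^k$, some $\pi'$ consistent over $\mathcal M^k$ has $R_n(\pi',\nu)/R_n(\pi,\nu)\to0$ on all nontrivial $\nu\in\mathcal M^k$ with $\omega$-regular arms.*
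3. *Statement 2 holds with the weaker conclusion $\limsup_nR_n(\pi',\nu)/R_n(\pi,\nu)<1$.*

*Proof.* The overhead of $\pi$ diverges on these instances by Lemma 3 below. Theorem 3 with $\Phi=\log$ therefore shows that 1 implies 2. Clearly 2 implies 3. If 1 fails, Theorem 2 shows that 3 fails for $\pi=\pi^\star$, since $\mathcal B\subset\mathcal M\subset\mathcal G$. ∎

## 5 Concluding remarks

Whether robust algorithms can always be improved is decided by a smoothness threshold that is the same for all four tail classes. For the usual reward distributions, every robust algorithm is beaten on all instances at once, by an arbitrarily large reduction of its overhead. For arbitrary densities, some robust algorithms admit no such improvement.

These are asymptotic existence results. We do not claim that SPEED-UP is computationally efficient, and we do not bound the horizon at which it takes the lead. The keys in Theorem 2 also require an unbounded density. We leave open whether a speed-up holds over all bounded densities.

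## Appendix A: Common lemmas

We use Hoeffding's inequality in the following form. An average of $m$ independent variables, each taking values in an interval of length $L$, deviates from its mean by at least $\delta$ with probability at most $2e^{-2m\delta^2/L^2}$.

A sequence of events $(E_s)$ is *negligible* if $\sum_sn_s\mathbb P(E_s)<\infty$. Constants denoted by $C$ may depend on the instance and the algorithms, but not on time.

**Lemma 1.** *Run Algorithm 1 on $\nu\in\mathcal G^k$. Suppose that, for every fixed $j$, the events $\{J_s<j\}$ are negligible. Then the events $\{I_s\ne I^*\}$ are negligible, and every suboptimal arm $i$ satisfies*
$$\mathbb E[T_i(t_s)]\le C+\sum_{r=s_0}^s\mathbb E[U_r].\tag{3}$$
*In particular, the regret is $O(\log n\,(\log\log n)^4)$.*

*Proof.* Choose $\epsilon,B>0$ with $\int|x|^{1+\epsilon}d\nu_i\le B$ for all $i$. Clipping to $[-j,j]$ changes a mean by at most $Bj^{-\epsilon}$.

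Given the history at the start of epoch $s$, the next $4j^4\ell_s$ entries of row $i$ are i.i.d. with law $\nu_i$. Their clipped average is within $1/j$ of its expectation, except with probability $2e^{-2\ell_s}\le2n_s^{-2}$. The union of these failures over $i$ and $j\le s$ has probability at most $2ksn_s^{-2}$, and is negligible.

Choose $j_0$ such that
$$2(j^{-1}+Bj^{-\epsilon})\le1/\log j<\Delta_{\min}/2\qquad\text{for all }j\ge j_0.$$
Suppose that no failure occurs and $J_s\ge j_0$. Then each difference $\hat\mu_i-\hat\mu_{i'}$ is within $1/\log J_s$ of $\mu_i-\mu_{i'}$. Hence every optimal arm is retained and every suboptimal arm is discarded. This proves the first claim.

A suboptimal arm receives at most $U_s+n_s\mathbf 1\{I_s\ne I^*\}$ pulls in epoch $s$, which gives (3). Finally, $\sum_{r\le s}U_r\le8s^4\ell_s$. ∎

We will repeatedly use the following consequence of $U_s\le4s^4\ell_s$:
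$$\mathbb P(E_s)=O(1/n_{s-1})\quad\Longrightarrow\quad\sum_s\mathbb E[U_s\mathbf 1_{E_s}]<\infty.\tag{4}$$
This applies to negligible events and, under the hypothesis of Lemma 1, to $E_s=\{I_{s-1}\ne I^*\}$.

The next two lemmas hold for every modulus. For an integer $D\ge c!$, let $\Gamma_{c,D}$ consist of the point masses on $\frac1{c!}\mathbb Z\cap[-D,D]$ and the uniform laws on the intervals $[v/D,(v+1)/D)\subset[-D,D]$, $v\in\mathbb Z$. Then $|\Gamma_{c,D}|\le5D^2$.

**Lemma 2.** *There is a constant $C_c$ such that every $P\in\mathcal K_c$ is within*
$$\delta_c(D)=C_c/D+2c\,\omega(1/D)$$
*in norm of a nonnegative combination of members of $\Gamma_{c,D}$ of total weight at most one. Consequently $\mathcal K_c$ is totally bounded.*

*Proof.* First absolute moments are bounded on $\mathcal M_c$, so discarding the mass outside $[-D,D]$ costs at most $C_c/D$. Replace the density $g$ by its average on each of the intervals $V$ of length $1/D$. This costs at most
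$$\sum_VD\iint_{V\times V}|g(x)-g(x')|\,dx\,dx'\le2D\int_0^{1/D}\!\!\int|g(x+h)-g(x)|\,dx\,dh\le2c\,\omega(1/D).$$
The approximating measures lie in a finite-dimensional compact set, and $\delta_c(D)\to0$. ∎

The functions (1) and (2) are norm-continuous in $P$. By Lemma 2, their suprema can be taken over fixed countable dense sets. Thus Algorithm 2 is measurable.

The following lemma makes the lower bound of Ashutosh et al. (2021) uniform over $\mathcal K_c$. Consistency constrains only one fixed instance at a time, so the proof builds a single alternative that dominates a whole sequence of laws. It then applies the usual change of measure.

**Lemma 3.** *Let $\pi$ be consistent over $\mathcal M^k$, let $I\subset[k]$ be nonempty and proper, and let $\nu_i\in\mathcal M$ for $i\in I$. For every $c$ and $A>0$,*
$$\lim_{N\to\infty}\ \sup_{m\le A\log N}\ \sup_{P\in\mathcal K_c^{[k]\setminus I}}S_{N,m}(P)=0.$$

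*Proof.* Suppose instead that $S_{N_l,m_l}(P^l)\ge\delta>0$, with $N_l\to\infty$ and $m_l\le A\log N_l$. Choose $\gamma>0$ with $kA\log(1+2\gamma)\le1/2$. By Lemma 2, we may pass to a subsequence for which $\|P_i^{l+1}-P_i^l\|\le\gamma2^{-l}$ for all $l\ge1$ and $i\notin I$. Set
$$H_i=P_i^1+\sum_{l\ge1}(P_i^{l+1}-P_i^l)_+.$$
This measure dominates every $P_i^l$ and has mass at most $1+\gamma$.

Its normalization belongs to $\mathcal M$. For $\mathcal B$, it is carried by $[-c,c]$. In the other cases, $\varphi_{2c}=\varphi_c^\theta$ for some $\theta\in(0,1)$. Since $(P_i^{l+1}-P_i^l)_+\le P_i^{l+1}$, Hölder's inequality gives
$$\int\varphi_{2c}\,d(P_i^{l+1}-P_i^l)_+\le c^\theta(\gamma2^{-l})^{1-\theta},$$
and the right side is summable.

Now define
$$P_i^*=\frac{H_i+(1+2\gamma-\|H_i\|)\,\delta_b}{1+2\gamma}\in\mathcal M,$$
where $\delta_b$ is the point mass at $b$. Its coefficient is positive, so we can fix $b$ large enough that every arm in $I$ is suboptimal in $(\nu_I,P^*)$.

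Since $P_i^l\le(1+2\gamma)P_i^*$, formula (1) gives
$$S_{N_l,m_l}(P^*)\ge(1+2\gamma)^{-km_l}\delta\ge\delta N_l^{-1/2}.$$
On this fixed instance, the expected number of suboptimal pulls by time $N_l$ is therefore at least $\delta N_l^{-1/2}(N_l-m_l)$. This contradicts consistency. ∎

## Appendix B: Proof of Theorem 1 - No common scaling function

Enumerate the rationals in $(1/2,1)$ as $\theta_2,\theta_3,\dots$. The algorithm $\pi^\circ$ is Algorithm 1 with the following rule for $s>s_0$. If $1\in I_{s-1}$, let $\hat p_s$ be the fraction of ones among the first $N_s^3$ rewards of arm 1. Let $J_s$ be the smallest $j\in\{2,\dots,s\}$ with
$$2\cdot4^{-s}\le|\hat p_s-\theta_j|\le5\cdot2^{-s}.\tag{5}$$
If there is no such $j$, or if $1\notin I_{s-1}$, take $J_s=s$.

**Consistency.** Let $\nu\in\mathcal G^k$ and $p=\nu_1(\{1\})$. By Hoeffding's inequality, the events $\{|\hat p_s-p|>4^{-s}\}$ are negligible. Outside them, (5) implies $4^{-s}\le|p-\theta_j|\le6\cdot2^{-s}$. For fixed $j$, this fails for all large $s$, whether or not $p=\theta_j$. Hence Lemma 1 applies.

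**Horizons with small regret.** Take the Bernoulli instance of the theorem, and suppose that
$$r\ge2j,\qquad 3\cdot2^{-r}<|p-\theta_j|<4\cdot2^{-r}.\tag{6}$$
If $r/2\le s\le r$ and $|\hat p_s-p|\le4^{-s}$, then (5) holds. Thus $J_s\le j$, provided that $1\in I_{s-1}$. The epochs before $r/2$ contain at most $8r^42^{r/2}$ sweeps. By (3) and (4),
$$\mathbb E[T_k(t_r)]\le C+8r^42^{r/2}+8j^42^r,\tag{7}$$
where $C$ does not depend on $j$ or $r$.

Let $O_L$ be the set of $p\in(1/2,1)$ that satisfy (6) for some $j$ and some $r\ge L$ with $j^8\le f(t_r)$. This set is open. It is dense because its closure contains every $\theta_j$. By Baire's theorem, $\bigcap_LO_L$ is dense. For $p$ in this intersection, (7) gives
$$R_{t_r}(\pi^\circ,\nu)\le C\sqrt{f(t_r)}\,\log t_r$$
for infinitely many $r$. ∎

## Appendix C: Proof of Theorem 2 - An unimprovable algorithm

Hiding a perturbation behind random signs is a standard device in lower bounds for uniformity testing; see Paninski (2008). Building one bad distribution from widely separated scales is familiar from slow-rate theorems (Devroye et al., 1996, Chapter 7). We combine these with a second arm that reveals the signs.

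### C.1 The algorithm

For $r\ge1$, put
$$d_r=n_r^3,\qquad\alpha_r=4^{-r},\qquad h_r=2^{-d_r}.$$
Divide $[0,1)$ into $d_r$ equal intervals, called *$r$-cells*. For $y\in\{\pm1\}^{d_r}$, let $\psi_{r,y}$ equal $y_v$ on the left half of the $v$-th cell, $-y_v$ on its right half, and zero outside $[0,1)$. This function is constant on $r'$-cells whenever $r'>r$. For a law $Q$, write $Q\psi=\int\psi\,dQ$ and
$$b_r(Q)=\max_yQ\psi_{r,y}.$$

For $z\in\mathbb R$, let $y_r(z)$ be the first $d_r$ binary digits of the fractional part of $z$, read as signs. Then $W_{r,y}=\{z\in[-1,0):y_r(z)=y\}$ is an interval of length $h_r$.

Define
$$F_s=\max\{2,\min\{s,\lfloor f(n_{s-1})^{1/5}\rfloor\}\}.$$
Let $\hat Q_s$ be the empirical law of the first $N_s^3$ entries of row 1. Set
$$V_s=\#\{1\le r\le s-4:b_r(\hat Q_s)\ge\alpha_r/4\},\qquad L_s=\min\{F_s,V_s+2\}.$$
Call $z$ a *key in epoch $s$* if $\hat Q_s\psi_{r,y_r(z)}\ge3\alpha_r/4$ for some $r\in[s,2s]$.

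The algorithm $\pi^\star$ is Algorithm 1 with the following rule for $s>s_0$.

- If $1\in I_{s-1}$, stop after the first sweep $u\in[4L_s^4\ell_s,\,4F_s^4\ell_s]$ at which some reward of arm $k$ observed so far, in this or an earlier epoch, is a key in epoch $s$. Announce $J_s=L_s$.
- If there is no such sweep, or if $1\notin I_{s-1}$, stop after $4F_s^4\ell_s$ sweeps. Announce $J_s=F_s$.

### C.2 Proof of part 1

Let $E_s$ be the event that $|\hat Q_s\psi_{r,y}-\nu_1\psi_{r,y}|\ge\alpha_r/4$ for some pair $(r,y)$ of one of the following kinds:

- $r\le s-4$, with $y$ arbitrary;
- $s\le r\le2s$, with $y=y_r(X_{k,u})$ for some $u\le2n_s$.

Rows 1 and $k$ are independent, and $d_{s-4}=N_s^{3/2}$. Conditioning on row $k$ and applying Hoeffding's inequality gives
$$\mathbb P(E_s)\le2\left(s\,2^{N_s^{3/2}}+2(s+1)n_s\right)\exp\left(-N_s^3\,256^{-s}/32\right).$$
Since $256^s=(8\log_2N_s)^8$ and $n_s=N_s^8$, these events are negligible.

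**Case 1: $b_r(\nu_1)\ge\alpha_r/2$ for infinitely many $r$.** Outside $E_s$, the count $V_s$ includes all such $r\le s-4$. Thus $J_s\ge L_s$ is bounded below by a deterministic sequence tending to infinity.

**Case 2: $b_r(\nu_1)<\alpha_r/2$ for all large $r$.** For large $s$, no observed reward of arm $k$ is a key outside $E_s$. Thus $J_s=F_s$.

Lemma 1 applies in both cases. As $U_s\le4F_s^4\ell_s$ and $F_s$ is nondecreasing, (3) gives $R_n(\pi^\star,\nu)=O(f(n)^{4/5}\log n)$.

### C.3 A family of regular instances

Suppose that $(*)$ fails. For $h_{r+1}\le h\le h_r$, we have
$$\omega(h)\log\log(1/h)\le\omega(h_r)\log d_{r+1}\le6\ell_r\,\omega(h_r).$$
Hence there is $\kappa>0$ for which the set $\mathcal R=\{r\ge s_0:\omega(h_r)\ge\kappa2^{-r}\}$ is infinite.

Take any $r_1<r_2<\cdots$ in $\mathcal R$ and any patterns $y^j\in\{\pm1\}^{d_{r_j}}$. Put $w_j=2^{-j-r_j}$ and
$$q_j=\mathbf 1_{[0,1)}\prod_{l\le j}\left(1+\alpha_{r_l}\psi_{r_l,y^l}\right),$$
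$$P^j=\Big(1-\sum_{l\le j}w_l\Big)\mathrm{Unif}[-1,0)+\sum_{l\le j}w_l\,\mathrm{Unif}(W_{r_l,y^l}).$$
The function $q_{j-1}$ is constant on $r_j$-cells, and the next factor has average one on each such cell. So each $q_j$ is the density of a law $Q^j$, and $q_j\le e^{1/3}<2$.

These laws converge in norm to limits $Q$ and $P$. Define
$$\nu^j=(Q^j,\dots,Q^j,P^j),\qquad\nu=(Q,\dots,Q,P).$$
Arm $k$ is the only suboptimal arm. For every arm $i$,
$$\|\nu_i-\nu_i^j\|\le\sum_{l>j}(\alpha_{r_l}+2w_l)\le6\cdot2^{-r_{j+1}}.\tag{8}$$
When computing $Q\psi_{r,y}$, the factors with $r_l>r$ integrate out, and those with $r_l<r$ are constant on $r$-cells. Therefore
$$b_r(Q)=0\quad\text{for }r\notin\{r_1,r_2,\dots\},\qquad Q\psi_{r_j,y^j}=\alpha_{r_j}.\tag{9}$$

We next check regularity. An integrable step function $g$ on a grid of mesh $\eta\le1$ satisfies
$$\int|g(x+h)-g(x)|\,dx\le2\|g\|_1\min\{1,h/\eta\}\le2\|g\|_1\,\frac{\omega(h)}{\omega(\eta)}.$$
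The last inequality uses monotonicity and concavity of $\omega$.

Both $q_j-q_{j-1}$ and the density of $w_j\mathrm{Unif}(W_{r_j,y^j})$ are step functions of mesh $h_{r_j}$. Their norms are $\alpha_{r_j}$ and $w_j$, and
$$\alpha_{r_j}\le w_j\le2^{-j}\omega(h_{r_j})/\kappa.$$
Summing over $j$ and adding the uniform component bounds the $L^1$ moduli of both limiting densities by $(2/\omega(1)+2/\kappa)\,\omega(h)$. Thus $Q$ and $P$ are $\omega$-regular.

### C.4 Upper bound for $\pi^\star$

*Claim.* On every instance $\nu$ of Section C.3, the algorithm $\pi^\star$ satisfies
$$\mathbb E[T_k(t_{r_j})]\le(1+o(1))/w_j\qquad(j\to\infty).\tag{10}$$

Fix $j$ and write $r=r_j$. Let $\tau$ be the first index with $X_{k,\tau}\in W_{r,y^j}$. Then $\mathbb E[\tau]\le1/w_j$.

Call epoch $s>s_0$ *good* if $1\in I_{s-1}$ and $E_s$ does not occur. By Lemma 1 and (4), the epochs that are not good contain at most $C$ sweeps in expectation, with $C$ independent of $j$. The epochs before $r/2$ contain at most $8r^42^{r/2}$ sweeps.

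Consider a good epoch $s\in[r/2,r]$. By (9), only $r_1,\dots,r_{j-1}$ can contribute to $V_s$, so $L_s\le j+1$. If $X_{k,\tau}$ has been observed, then $\tau\le2n_s$, and (9) shows that this reward is a key in epoch $s$.

Hence each sweep of such an epoch either is among its first $4(j+1)^4\ell_s$ sweeps or starts before $X_{k,\tau}$ has been observed. Over all epochs, there are at most $\tau$ sweeps of the second kind. By (3),
$$\mathbb E[T_k(t_r)]\le C+8r^42^{r/2}+8(j+1)^42^r+1/w_j.$$
Since $1/w_j=2^{j+r}$, this proves (10).

### C.5 Lower bound for the competitor

Let $\pi$ be consistent over $\mathcal B^k$. We choose the pairs $(r_j,y^j)$ inductively, so that under $\pi$,
$$\mathbb E_{\nu^j}[T_k(t_{r_j})]\ge(1-2e^{-j})/w_j.\tag{11}$$

Suppose that $\nu^{j-1}$ has been fixed. For a large $r\in\mathcal R$, put $w=2^{-j-r}$ and $m=j/w$. As $r\to\infty$ with $j$ fixed, we have $m=O(\log t_r)$. The law $P^{j-1}$ is bounded and $\omega$-regular. Lemma 3 with $\mathcal M=\mathcal B$ and $I=[k-1]$ therefore gives
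$$\mathbb P_{\nu^{j-1}}(T_k(t_r)<m)\to0.\tag{12}$$

Draw $y$ uniformly from $\{\pm1\}^{d_r}$, and let $\nu^{r,y}$ be the instance obtained by taking $(r_j,y^j)=(r,y)$. We couple the reward tables of $\nu^{j-1}$ and $\nu^{r,y}$.

*Row $k$.* Mark each position independently with probability $w$. At unmarked positions, give both tables the same draw from the probability law
$$\frac{P^{j-1}-w\,\mathrm{Unif}[-1,0)}{1-w}.$$
At marked positions, draw from $\mathrm{Unif}[-1,0)$ for $\nu^{j-1}$ and from $\mathrm{Unif}(W_{r,y})$ for $\nu^{r,y}$. The rows agree before the first marked position $\tau'$, which is geometric with parameter $w$. The row for $\nu^{j-1}$ does not involve $y$.

*The other rows.* Generate their first $t_r$ entries under $\nu^{r,y}$ in three steps. Draw an $r$-cell $v$ according to $Q^{j-1}$. Choose its left half with probability $(1+\alpha_ry_v)/2$, and its right half otherwise. Then draw uniformly from the chosen half.

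If all $(k-1)t_r$ cells are distinct, copy these entries into the table of $\nu^{j-1}$. Otherwise, fill that table with fresh uniform draws from the same cells. Distinct cells involve independent uniform signs. So in either case, conditionally on the cells, the entries for $\nu^{j-1}$ are independent and uniform in their cells. That table therefore has the correct law. Each cell has probability at most $2/d_r$, so a repeated cell occurs with probability at most
$$(2kn_r)^2/d_r=4k^2/n_r\to0.$$

Run $\pi$ on both tables with the same seed, up to time $t_r$. If no cell is repeated, the two runs choose the same arms up to and including the $\tau'$-th pull of arm $k$. By (12), the run on $\nu^{r,y}$ has $T_k(t_r)\ge\min\{\tau',m\}$ except on an event of probability $o(1)$. Thus
$$\mathbb E_y\,\mathbb E_{\nu^{r,y}}[T_k(t_r)]\ge\frac{1-(1-w)^m}{w}-o(m)\ge\frac{1-e^{-j}-o(1)}{w}.$$
For every sufficiently large $r\in\mathcal R$, some $y$ therefore satisfies (11). Choose such a pair as $(r_j,y^j)$. When $j\ge2$, also require $r_j>r_{j-1}$ and
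$$6k\,t_{r_{j-1}}^2\,2^{-r_j}\le1.$$

This completes the induction. The variable $T_k(t_{r_j})$ is at most $t_{r_j}$ and depends only on the seed and on $kt_{r_j}$ table entries. By (8) and the last requirement, replacing $\nu^j$ by $\nu$ changes its expectation by at most one.

Arm $k$ is the only suboptimal arm, so (10) and (11) give
$$\frac{R_{t_{r_j}}(\pi,\nu)}{R_{t_{r_j}}(\pi^\star,\nu)}\ge\frac{1-2e^{-j}-w_j}{1+o(1)}\longrightarrow1.$$
This proves part 2. ∎

## Appendix D: Proof of Theorem 3 - Regret upper bound for SPEED-UP

Condition $(*)$ is used only in the following lemma. It shows that taking a supremum over the unknown laws does not overfit the simulation data.

**Lemma 4.** *Assume $(*)$. Fix an algorithm, a nonempty proper set $I$, laws $\nu_I$, and positive integers $c,A$. Then the events*
$$\left\{\sup_{P\in\mathcal K_c^{[k]\setminus I}}\left|\hat S_{N_s,A\ell_s}(P)-S_{N_s,A\ell_s}(P)\right|>\tfrac18\right\}$$
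*are negligible.*

*Proof.* Write $N=N_s$, $m=A\ell_s=8A\log_2N$ and $D=2^N$. We may assume that $D\ge c!$. Put
$$Z(z)=\frac1{N^2}\sum_{v=1}^{N^2}\Lambda(x^v,z)-\int\Lambda(x,z)\,\nu_I^{(N)}(dx).$$
Then $|Z|\le1$ and $\hat S_{N,m}(P)-S_{N,m}(P)=\int Z\,dP^{(m)}$.

Consider the product laws $\eta$ for $z$ in which each coordinate has a law from $\Gamma_{c,D}$. There are at most $(5D^2)^{km}=\exp(O(N\log N))$ of them. For each, Hoeffding's inequality gives
$$\mathbb P\left(\left|\int Z\,d\eta\right|>\tfrac1{16}\right)\le2e^{-N^2/128}.$$
Since $n_s=N^8$, the union of these events is negligible.

Given $P$, replace each of the at most $km$ factors of $P^{(m)}$ by its approximation from Lemma 2. The result is a nonnegative combination of the laws $\eta$, of total weight at most one. It lies within $km\,\delta_c(D)$ of $P^{(m)}$. Outside the union above, we thus have, for all $P$ simultaneously,
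$$\left|\int Z\,dP^{(m)}\right|\le\tfrac1{16}+8kA\log_2N\left(C_c2^{-N}+2c\,\omega(2^{-N})\right).$$
The second term tends to zero by $(*)$. ∎

**Step 1: Consistency.** Fix $\nu\in\mathcal M^k$ and $j\ge2$. For each $a\le j$ and each nonempty proper $I$, Lemma 3 gives
$$\sup_{P\in\mathcal K_j^{[k]\setminus I}}S^{\pi_a}_{N_s,A_j\ell_s}(P)\le\tfrac18\qquad\text{for all large }s.$$
By Lemma 4, the corresponding supremum of $\hat S$ exceeds $1/4$ only on negligible events.

These events are defined from the reward table for every $I$. A union bound over the finitely many pairs $(a,I)$ therefore covers the random choice $I=I_{s-1}$. Outside this union and for large $s$, either $j$ is certified or $I_{s-1}=[k]$. In both cases $J_s\ge j$. Lemma 1 applies, and $\pi'$ is consistent.

**Step 2: A certificate bounds the regret of $\pi_a$ from below.** Fix $a$ and an instance $\nu$ as in the theorem. Choose $c\ge\max\{a,2\}$ such that all suboptimal arms lie in $\mathcal K_c$. Take $I=I^*$ and $P=(\nu_i)_{i\notin I^*}$.

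Let $E_r$ be the event that $I_{r-1}\ne I^*$, or that
$$\left|\hat S^{\pi_a}_{N_r,A_j\ell_r}(P)-S^{\pi_a}_{N_r,A_j\ell_r}(P)\right|>\tfrac14\qquad\text{for some }j\le r.$$
By Lemma 1 and Hoeffding's inequality,
$$\mathbb P(E_r)\le\mathbb P(I_{r-1}\ne I^*)+2re^{-N_r^2/8}=O(1/n_{r-1}).$$

Suppose that $E_r$ does not occur and that $J_r=j>c$. Then $j$ is certified, and its certificate covers both $\pi_a$ and the true laws $P$. Hence $S^{\pi_a}_{N_r,A_j\ell_r}(P)\le1/2$. In other words, with probability at least $1/2$, the algorithm $\pi_a$ makes at least $A_j\ell_r$ suboptimal pulls by time $N_r$. We conclude that, outside $E_r$,
$$J_r\le c\qquad\text{or}\qquad A_{J_r}\le\frac{2R_{N_r}(\pi_a,\nu)}{\Delta_{\min}\,\ell_r}.\tag{13}$$

**Step 3: Summing over epochs.** Let round $n$ lie in epoch $s>s_0$, and put $\rho_n=R_n(\pi_a,\nu)/\log n$. Lemma 3 with $I=I^*$ shows that $\rho_n\to\infty$. Therefore
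$$j_n=\max\{j:A_j\le\rho_n\}$$
is defined for large $n$ and tends to infinity.

For $s_0<r\le s$, we have $N_r\le n$ and $\log n\le2^{s-r}\ell_r$. Regret is nondecreasing in time, so the last expression in (13) is at most $(2/\Delta_{\min})\,2^{s-r}\rho_n$. On the other hand, $A_{j_n+1+d}>2^d\rho_n$ for all integers $d\ge0$. It follows that, outside $E_r$,
$$J_r\le j_n+(s-r)+C.$$
By (3), (4) and $\ell_s\le3\log n$,
$$R_n(\pi',\nu)\le C+C\ell_s\sum_{d\ge0}2^{-d}(j_n+d+C)^4\le C'j_n^4\log n.$$
Once $j_n\ge C'$, this gives
$$\frac{R_n(\pi',\nu)}{\log n}\le j_n^5\le\Phi(A_{j_n})\le\Phi(\rho_n),$$
which is the assertion of the theorem. ∎
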